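# Events in Nonlinear Oscillators with Weak Noise: A Uniform Formula for the Variance Growth Rate and the Unruliness of Small Event Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy oscillator produces an event when it crosses a Poincaré section inside a prescribed window. Karamchandani (2024) derived a formula for the growth rate of the variance of the event count from a linearized Poincaré map. For planar oscillators in part of parameter space, that formula is "unruly": as the noise increases, it rises far above the phase-reduction value and then falls. We prove a weak-noise formula for the nonlinear stochastic equation itself, in any dimension and for cycles that pierce the section any finite number of times. We assume smooth coefficients, a linearly stable cycle, a nondegeneracy condition that permits noise of low rank, and a global return condition. For noise amplitude $\sigma$, the relative error is at most $\sigma^{1-o(1)}$, uniformly over all Borel event sets, apart from an additive term smaller than every power of $\sigma$. The exponent 1 cannot be increased. It follows that every such oscillator is unruly when a bounded window around the cycle is scaled down sufficiently, and we determine the onset, the peak and the decline. For the linearized planar model, we also show that Karamchandani's criterion holds exactly below one critical window width.

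## 1 Introduction

### 1.1 Background: Event Counts, Phase Reduction and Random Poincaré Maps

Many oscillators are observed only through discrete events, such as the action potentials of a neuron. If $N_t$ counts the events up to time $t$, their long-time irregularity is measured by the temporal variance growth rate (TVGR), $\lim_{t\to\infty}t^{-1}\operatorname{var}N_t$. Phase reduction predicts a TVGR proportional to the noise intensity $D$. This prediction ignores cycles on which the trajectory misses the event window.

Karamchandani (2024), henceforth K24, accounted for missed events by replacing the Poincaré map with a Gaussian autoregression. For a cycle that pierces the section once and has positive Floquet multipliers, K24 obtained

$$\mathcal M+b^Tx_E\,\mathcal E^2+cD\,\mathcal E^2. \tag{1}$$

Here $\mathcal E$ is the event probability, $x_E$ is the mean position of an event, and $\mathcal M$ is the sum of the autocovariances of the event indicator. The constants $b$ and $c$ depend on the oscillator. The three terms are called Markov-only, mixed and temporal. K24 describes the derivation as non-rigorous. Its planar phase diagram for (1) contains an unruly region and two undecided regions. It anticipates that unruliness survives nonlinearity and occurs for convex windows in higher dimensions, and it leaves cycles with several piercings open.

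Related rigorous work concerns other quantities. Almada Monter and Bakhtin (2011) prove a Gaussian limit for one transversal passage. Hitczenko and Medvedev (2013) expand the random Poincaré map and estimate exit times, and Baudel and Berglund (2017) study its leading spectrum for elliptic noise. Giacomin, Poquet and Shapira (2018) justify phase diffusion on times of order $1/D$. Rawat et al. (2026) compute the variance of level crossings for stationary Gaussian processes. We know of no earlier proof of (1) for the nonlinear equation.

### 1.2 Going Beyond the Linearized Poincaré Map

There are two difficulties. First, the Markov-only term overtakes the temporal term when the probability of a missed event is only of order $D$. Convergence in law does not resolve such probabilities, so we need a local limit theorem with *relative* error. Second, the limit $t\to\infty$ is taken at fixed noise, so excursions far from the cycle must be controlled.

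Under assumptions (A1)–(A4) below, Theorem 1 gives the weak-noise TVGR of the nonlinear equation uniformly in the event set. It covers several piercings, complex or negative multipliers, and multiplicative noise of low rank. The mixed term in (1) turns out to lie within the error. Theorem 2 deduces unruliness for small bounded windows, with no condition on $b$ or $c$. Theorem 3 concerns the formula (1) itself and decides the two open regions of the planar phase diagram.

### 1.3 Organization of the Paper

Section 2 gives the setting, and Section 3 states two lemmas on variance growth rates. Section 4 establishes the formula for the TVGR, which Section 5 applies to unruliness. Section 6 treats threshold events, and Section 7 discusses the scope of the results. The technical proofs are in the Supplementary Information (SI).

## 2 Events and the Temporal Variance Growth Rate

### 2.1 The Oscillator and Its Events

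Consider the Itô equation in $\mathbb R^{d+1}$, $d\ge1$,

$$dy=\big(F(y)+\sigma^2F_1(y)\big)\,dt+\sigma G(y)\,dW,\qquad \sigma^2=2D, \tag{2}$$

with $C^\infty$ coefficients and a Wiener process $W$ of any finite dimension. The term $F_1$ accommodates the Stratonovich interpretation. Write $\mathcal L_\sigma$ for the generator and $\varphi_t$ for the flow of $F$. We assume the following.

**(A1) Cycle.** The flow has a periodic orbit $\gamma$ of least period 1, whose $d$ nontrivial Floquet multipliers have modulus less than 1.

**(A2) Section.** The compact set $S$ meets the cycle exactly at $p_j=\gamma(t_j)$, where $0=t_0<\dots<t_J=1$. Near each $p_j$ it is a smooth hypersurface transverse to $F$. A closed *reset set* $R$ is disjoint from $S$, and every arc $\gamma((t_{j-1},t_j))$ meets the interior of $R$.

**(A3) Noise.** Let $M(t,s)$ be the fundamental matrix of $\dot\xi=DF(\gamma(t))\xi$. Each matrix

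$$\Xi_j=\int_{t_{j-1}}^{t_j}M(t_j,t)\,(GG^T)(\gamma(t))\,M(t_j,t)^T\,dt$$

is positive definite. Also $G(p_j)^T\mathbf n_j\neq0$, where $\mathbf n_j$ is the normal to $S$ at $p_j$.

**(A4) Return.** There is a $C^2$ function $V\ge1$, tending to infinity at infinity, with $\mathcal L_\sigma V\le C-V/C$ for all small $\sigma\ge0$. Every point can be steered into the basin of $\gamma$ by $\dot y=F(y)+G(y)h(t)$, using controls $h$ of arbitrarily small $L^2$ norm.

If $G$ has rank $d+1$ everywhere, (A3) is automatic. The steering condition then holds whenever the basin is dense: following $\varphi_t(y)+tv$ for $0\le t\le1$ requires a control of size $O(|v|)$.

A diffusion recrosses $S$ immediately after hitting it. As in Baudel and Berglund (2017), we discard these recrossings. Let $T_0$ be the first hitting time of $S$. Let $T_{k+1}$ be the first hit of $S$ after the first visit to $R$ following $T_k$. Only these hits are called *crossings*. For a Borel set $E\subset S$, put $N_t=\#\{k:T_k\le t,\ y(T_k)\in E\}$ and

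$$f_{\rm eff}=\lim_{t\to\infty}\frac{\mathbb EN_t}{t},\qquad \mathcal V_E=\lim_{t\to\infty}\frac{\operatorname{var}N_t}{t}. \tag{3}$$

### 2.2 The Gaussian Comparison Chain

Fix a smooth chart $x\in\mathbb R^d$ of $S$ centered at each $p_j$, with disjoint domains. Indices of charts and of their data are read modulo $J$. Let $E_j$ be the image of the part of $E$ in chart $j$. The chart identifies $T_{p_j}S$ with $\mathbb R^d$. Let $\Pi_j$ be the projection onto this space along $F(p_j)$, and set

$$\Lambda_j=\Pi_jM(t_j,t_{j-1})\big|_{T_{p_{j-1}}S},\qquad \Gamma_j=\Pi_j\Xi_j\Pi_j^T>0,\qquad \Lambda=\Lambda_J\cdots\Lambda_1.$$

The eigenvalues of $\Lambda$ are the nontrivial multipliers. Hence

$$u_k=\Lambda_ku_{k-1}+\zeta_k,\qquad \zeta_k\sim\mathcal N(0,\Gamma_k)\text{ independent}, \tag{4}$$

has a periodically stationary solution, with $u_k\sim\mathcal N(0,\Sigma_k)$. For this solution let $I_k=\mathbf 1\{\sigma u_k\in E_k\}$ and $e_k=\mathbb EI_k$, and define

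$$\mathcal E=\sum_{j=1}^Je_j,\qquad q=\sum_{j=1}^Je_j(1-e_j),\qquad \mathcal M=\sum_{j=1}^J\sum_{k\in\mathbb Z}\operatorname{cov}(I_j,I_k).$$

Finally, let $\Phi$ be the asymptotic phase. It is a smooth $\mathbb R/\mathbb Z$-valued function near $\gamma$, with $F\cdot\nabla\Phi=1$ and $\Phi(\gamma(t))=t$ (Guckenheimer, 1975). Put

$$c=2\int_0^1|G^T\nabla\Phi|^2(\gamma(t))\,dt=2\sum_{j=1}^J\nabla\Phi(p_j)^T\,\Xi_j\,\nabla\Phi(p_j)>0.$$

For $J=1$ and isostable coordinates, $\mathcal E$, $\mathcal M$ and $c$ are the quantities in (1).

### 2.3 Theoretical Approach

We compare one passage between crossings with one step of (4). We then cut the trajectory into *laps* at its returns to a small ball in $S$, so that distant excursions become rare long laps. The TVGR is computed from the laps. Three conventions are used throughout.

1. We set $\ell=\sigma^{-\eta}$ for a small fixed $\eta>0$. The letter $\varepsilon$ denotes $\sigma\ell^k$, where $k$ is independent of $\eta$ and may grow from line to line. Only finitely many $k$ occur. Given $\alpha<1$, we choose $\eta$ so that every $\varepsilon$ is $o(\sigma^\alpha)$.
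2. A quantity is *negligible*, written $O(\sigma^\infty)$, if it is $O(\sigma^K)$ for every $K$. An event is *typical* if its complement has negligible probability. Constants never depend on $\sigma$ or $E$, and they are uniform over the stated initial points.
3. For probability measures, $\mu\approx\mu'$ means that, uniformly in measurable $A$,
$$|\mu(A)-\mu'(A)|\le\varepsilon\,\mu'(A)+O(\sigma^\infty).$$

After enlarging $\varepsilon$, the relation $\approx$ is symmetric and transitive. Integration over level sets extends the inequality to functions with values in $[0,1]$. The relation is therefore preserved by Markov kernels and by mixtures. It is unaffected by changes outside a typical event.

## 3 Asymptotic Variance Growth Rates for Laps and for the Gaussian Chain

### 3.1 The TVGR in Terms of Laps

Given $B\subset S$, let $X_0,X_1,\dots$ be the successive crossings that lie in $B$, and let $P$ be their transition kernel. Lap $n$ is the path from $X_{n-1}$ to $X_n$. It has duration $\tau_n$ and contains $\kappa_n$ crossings, of which $r_n$ are events. Its final crossing is counted and its initial crossing is not.

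For functions $a,a'$ of a lap, let $\|a\|^2=\sup_{x\in B}\mathbb E_xa^2$. Let $\bar a$ be the stationary mean, and put, in stationarity,

$$\mathcal C[a,a']=\sum_{n\in\mathbb Z}\operatorname{cov}(a_0,a'_n),\qquad \mathcal C[a]=\mathcal C[a,a].$$

**Lemma 1.** *Suppose that $\|P^L(x,\cdot)-P^L(x',\cdot)\|_{TV}\le\frac12$ and $\mathbb P_x(\tau\ge\frac12)\ge\frac12$ for all $x,x'\in B$, and that $\sup_{x\in B}\mathbb E_x(\tau+\kappa)^4<\infty$. Suppose that the time and the number of crossings up to $X_0$ are square integrable. Then*

$$|\operatorname{cov}(a_0,a'_n)|\le C\|a\|\|a'\|2^{-|n|/L},\qquad \mathcal C[a]\le CL\|a\|^2. \tag{5}$$

*The seminorm $\sqrt{\mathcal C}$ vanishes on constants and on $h(X_n)-h(X_{n-1})$ for bounded $h$. The limits (3) exist, and*

$$f_{\rm eff}=\nu:=\bar r/\bar\tau,\qquad \mathcal V_E=\mathcal C[r-\nu\tau]/\bar\tau. \tag{6}$$

This is the renewal-reward formula that K24 derives for finite state spaces and assumes in general. SI Section S1.1 proves it by the standard Poisson-equation method.

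### 3.2 Bounds on the Markov-only Term

Put $\rho=\max_j\|\Sigma_j^{-1/2}\Lambda_j\Sigma_{j-1}^{1/2}\|$. Since $\Sigma_j=\Lambda_j\Sigma_{j-1}\Lambda_j^T+\Gamma_j$, we have $\rho<1$.

**Lemma 2.** *For every $E$,*

$$\frac{1-\rho}{1+\rho}\,q\le\mathcal M\le\frac{1+\rho}{1-\rho}\,q,\qquad |\mathcal M-\mathcal E|\le C\Big(\sigma^{-d}\sum_j\operatorname{vol}E_j\Big)^2. \tag{7}$$

The first pair of bounds is a case of Peligrad (2012, Proposition 13). A short proof is in SI Section S1.2.

## 4 Temporal Variance Growth Rate for Nonlinear Oscillators

**Theorem 1.** *Assume (A1)–(A4), and put $\mathcal V_E^0=\mathcal M+cD\mathcal E^2$. For every $\alpha\in(0,1)$ and $K>0$ there is $\sigma_0>0$ with the following property. For all $0<\sigma\le\sigma_0$ and all Borel sets $E\subset S$, the limits (3) exist and are independent of the initial point, and*

$$|\mathcal V_E-\mathcal V_E^0|\le\sigma^\alpha\,\mathcal V_E^0+\sigma^K,\qquad |f_{\rm eff}-\mathcal E|\le\sigma^\alpha\,\mathcal E+\sigma^K. \tag{8}$$

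The set $E$ may depend on $\sigma$ and needs no regularity.

### 4.1 Passages and Laps

The main ingredient is the following local limit theorem, proved in SI Section S2.

**Proposition 3.** *Start from a crossing in chart $j-1$ at $\sigma u$, with $|u|=O(\ell)$. Typically the path stays within $O(\sigma\ell)$ of $\gamma(t_{j-1}+t)$ for $0\le t\le2$, and the next crossing occurs in chart $j$ at time $t_j-t_{j-1}+O(\sigma\ell)$. Its coordinate $x$ satisfies*

$$\operatorname{Law}(x/\sigma)\approx\mathcal N(\Lambda_ju,\Gamma_j).$$

Choose a norm with $|\Lambda u|_*\le\lambda|u|_*$ for some $\lambda<1$. Define the laps by the ball $B=\{|x|_*\le\sigma\ell\}$ in chart 0. SI Section S3 proves the following bound on their lengths.

**Proposition 4.** *For small $\sigma$, $\sup_{x\in B}\mathbb E_x(\tau+\kappa)^4\le C\sigma^{-12}$. From any initial point, the time and the number of crossings up to $X_0$ have finite fourth moments.*

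Put $L=\lceil\ell\rceil$. From any point of $B$,

$$\operatorname{Law}\big(\text{first }3JL^2\text{ crossing coordinates, divided by }\sigma\big)\approx\operatorname{Law}(u_1,\dots,u_{3JL^2}), \tag{9}$$

where (4) starts from the corresponding point. To see this, stop both chains when they leave the expected chart or the ball $|u|\le C\ell$. Proposition 3 then applies at every step. Over $N\le3JL^2$ steps the relative errors compound to $(1\pm\varepsilon)^N$, and the additive errors remain negligible. For large $C$ the Gaussian chain is typically not stopped, so neither is the true one.

For the Gaussian chain, $|u_J|_*\le\lambda\ell+|u_J-\Lambda u_0|_*\le\ell$ typically. A typical lap therefore has exactly $J$ crossings, one in each chart, and satisfies $|\tau-1|\le\varepsilon$. By Proposition 4 and the Cauchy–Schwarz inequality,

$$\sup_{x\in B}\mathbb E_x\big[(\tau+\kappa)^2;\ \text{the lap is not typical}\big]=O(\sigma^\infty). \tag{10}$$

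Since $\lambda^L$ is negligible, the law of $u_{JL}$ is within negligible total variation distance of $\mathcal N(0,\Sigma_0)$. Thus (9) gives the mixing hypothesis of Lemma 1, and that lemma applies.

Now discard the first $L^2$ laps in (9). Both chains are then negligibly far from stationarity. We conclude that **in stationarity, the scaled crossings in $L^2+1$ consecutive laps have a law $\approx$ that of the stationary chain (4).**

### 4.2 The TVGR Term by Term

We complete the proof of Theorem 1 by evaluating (6). Let $\tilde I_{j,n}$ indicate that lap $n$ has a $j$th crossing and that this crossing is an event. By (10), $\|r-\sum_{j\le J}\tilde I_j\|$ is negligible. By (5), lags $|n|>L^2$ contribute negligibly to the covariance sums below. The stationary comparison gives

$$\bar r=\mathcal E(1+O(\varepsilon))+O(\sigma^\infty),\qquad \bar\tau=1+O(\varepsilon).$$

This proves the estimate for $f_{\rm eff}=\nu$.

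**The Markov-only term.** If $\mu\approx\mu'$, the covariances of two indicators $\mathbf 1_A,\mathbf 1_{A'}$ under these measures differ by at most $3\varepsilon\mu'(A)+O(\sigma^\infty)$. Replacing $A$ by its complement only changes the sign of both covariances. Hence, for $|n|\le L^2$,

$$\big|\operatorname{cov}(\tilde I_{i,0},\tilde I_{j,n})-\operatorname{cov}(I_i,I_{j+nJ})\big|\le3\varepsilon\min(e_i,1-e_i)+O(\sigma^\infty).$$

The Gaussian covariances decay geometrically (SI Section S1.2), and $\min(e,1-e)\le2e(1-e)$. Summing, and absorbing $L^2$ into $\varepsilon$, gives

$$\mathcal C[r]=\mathcal M+O(\varepsilon q)+O(\sigma^\infty). \tag{11}$$

**The mixed term.** Since $|\tau-1|\le\varepsilon$ on typical laps, (10) gives $|\operatorname{cov}(\mathbf 1_A,\tau_n)|\le2\varepsilon\,\mathbb P(A)+O(\sigma^\infty)$ for every event $A$. Using complements and summing as before,

$$\mathcal C[r,\tau]=O(\varepsilon q)+O(\sigma^\infty). \tag{12}$$

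**The temporal term.** As in Giacomin et al. (2018), we apply Itô's formula to $\Phi$. Let $\tau'$ be the minimum of $\tau$, 2 and the exit time from a fixed small neighborhood of $\gamma$. Put $m=\int_0^{\tau'}\nabla\Phi^TG\,dW$. The $m_n$ are martingale differences with bounded moments. Itô's isometry and Proposition 3 give

$$\mathcal C[m]=\overline{m^2}=c/2+O(\varepsilon).$$

Let $\Phi_0$ be the real branch of $\Phi$ that vanishes at $p_0$. A typical lap has $\tau'=\tau$ and winds once around the cycle, so

$$1+\Phi_0(X_1)-\Phi_0(X_0)=\tau+\sigma m+O(\sigma^2).$$

By (10), the remainder in this identity is $O(\sigma^2)$ in the norm $\|\cdot\|$ when all laps are included. Lemma 1 gives $\sqrt{\mathcal C[\tau]}=\sigma\sqrt{\mathcal C[m]}+O(\sigma^2\sqrt L)$. Therefore

$$\mathcal C[\tau]=cD\,(1+O(\varepsilon)). \tag{13}$$

Inserting (11)–(13) into (6), and using that $\nu$ is bounded, we obtain

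$$\mathcal V_E=\mathcal M+cD\mathcal E^2+O\big(\varepsilon(\mathcal M+q+D\mathcal E^2)\big)+O(\sigma^\infty).$$

Lemma 2 gives $q\le C\mathcal M$, and (8) follows. ∎

### 4.3 The Size of the Error

For $J=1$, the mixed term in (1) equals $\sigma\mathcal E\,b^T\mathbb E[u_1I_1]$. Since $\mathbb Eu_1=0$, it is $O(\sigma\ell q)+O(\sigma^\infty)$. Thus (8) also holds with (1) in place of $\mathcal V_E^0$, and $b$ has no effect at leading order.

Theorem 1 is false for every $\alpha>1$. Take $d=J=1$, and scale the chart so that $\Sigma_0=1$. Let $E=\{\sigma\le x\le\sigma+\sigma^3\}$, and let $\phi$ be the standard normal density. By (7),

$$\mathcal V^0_E=\phi(1)\sigma^2+O(\sigma^4).$$

The chart $x+x^2$ has the same linear data, but in it the same set gives $\mathcal V^0_E=\phi(1)(\sigma^2+\sigma^3)+O(\sigma^4)$. The true TVGR does not depend on the chart. So (8) with $\alpha>1$ and $K=4$ fails in at least one of the two charts.

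## 5 Main Results: Unruliness

### 5.1 Small Windows in Any Dimension

Fix bounded Borel sets $A_1,\dots,A_J\subset\mathbb R^d$ with $0\notin\partial A_j$. Some may be empty, as at piercings that represent subthreshold oscillations. Suppose that exactly $k_0\ge1$ of them contain 0. Let $E$ be the union of the windows $E_j=wA_j$, so that the noiseless cycle produces $k_0$ events per period.

Then $\mathcal M$ is a function $\mathsf M(s)$ of $s=\sigma/w$ alone. Let $A_j^\times$ be the complement of $A_j$ if $0\in A_j$, and $A_j$ otherwise. Define positive finite numbers

$$\varrho^2=\min_j\operatorname*{ess\,inf}_{v\in A_j^\times}v^T\Sigma_j^{-1}v,\qquad a_*=\sum_j\frac{\operatorname{vol}A_j}{\sqrt{\det(2\pi\Sigma_j)}},\qquad \sigma_{\rm on}=\frac{\varrho\,w}{2\sqrt{\log(1/w)}}.$$

**Theorem 2.** *Assume (A1)–(A4), take windows as above, and fix $\beta,\epsilon\in(0,1)$. As $w\to0$, the following hold uniformly over the indicated $\sigma\in(0,w^\beta]$.*

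1. *(Linear regime.) If $\sigma\le(1-\epsilon)\sigma_{\rm on}$, then $\mathcal V_E\sim k_0^2cD$.*
2. *(Amplification.) If $(1+\epsilon)\sigma_{\rm on}\le\sigma\le w$, then $\mathcal V_E/D\to\infty$.*
3. *(Peak.) Throughout the range, $\mathcal V_E-\mathsf M(\sigma/w)\to0$. The function $\mathsf M$ is continuous and positive, tends to 0 at 0 and at $\infty$, and satisfies*
$$\frac14\,\frac{1-\rho}{1+\rho}\le\max\mathsf M\le\frac J4\,\frac{1+\rho}{1-\rho}.$$
4. *(Decline.) If $\sigma/w\to\infty$, then $\mathcal V_E\sim f_{\rm eff}\sim a_*(w/\sigma)^d$.*

At the peak, the TVGR exceeds the phase-reduction value by a factor of order $w^{-2}$. On the declining branch, the Fano factor $\mathcal V_E/f_{\rm eff}$ tends to 1. Taking $\beta<d/(d+2)$ shows that the TVGR drops below the phase-reduction value at $\sigma\asymp w^{d/(d+2)}$.

*Proof.* We have $I_k=\mathbf 1\{su_k\in A_k\}$. Dilation is continuous in $L^2$, and $\mathcal M$ is a bounded quadratic form in the indicators (SI Section S1.2). So $\mathsf M$ is continuous.

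As $s\to0$, we have $\mathcal E\to k_0$, and Laplace's principle for $\mathbb P(su_j\in A_j^\times)$ gives

$$\log q=-\frac{\varrho^2+o(1)}{2s^2}. \tag{14}$$

As $s\to\infty$, we have $\mathcal E\sim a_*s^{-d}$, and (7) gives $\mathsf M(s)\sim a_*s^{-d}$. For a set $A_j$ containing 0, the probability $e_j$ lies in $(0,1)$ and passes through $\frac12$. With (7), this proves all the assertions about $\mathsf M$.

For $\sigma\le w$ we have $\mathcal V_E^0\ge cD\mathcal E^2\ge\sigma^2/C$. For $w\le\sigma\le w^\beta$ we have $\mathcal V_E^0\ge(w/\sigma)^d/C\ge\sigma^{d/\beta}/C$. Theorem 1 with $K>\max(2,d/\beta)$ therefore gives $\mathcal V_E\sim\mathcal V_E^0$ uniformly. Parts 3 and 4 follow.

Finally, (14) gives

$$\log(q/\sigma^2)=2\log(1/w)-\frac{\varrho^2+o(1)}{2s^2},$$

where $o(1)$ refers to $s\to0$. This tends to $-\infty$ in the range of part 1. It tends to $+\infty$ in the range of part 2 as long as $s\le s_0$, for a small fixed $s_0$. On $[s_0,1]$, $q$ is bounded below. Since $\mathcal M\asymp q$, parts 1 and 2 follow. ∎

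### 5.2 The Complete Planar Phase Diagram for the Linearized Model

This subsection concerns formula (1) for all $D>0$. Take $d=J=1$, $0<\Lambda<1$, $\Sigma=\Sigma_0$, and $E=w(\delta-\frac12,\delta+\frac12)$ with $|\delta|<\frac12$. K24 calls (1) unruly if

$$\sup_D\{\mathcal M+bx_E\mathcal E^2\}>\hat c\,w^2,\qquad \hat c=\frac{c}{4\pi\Sigma}. \tag{15}$$

K24 also shows that oscillators satisfy $b^2\le2kc/\Sigma$, where $k=(1+\Lambda)/(1-\Lambda)$. By scaling, $x_E\mathcal E^2=w\mathsf X(s)$ for a bounded function $\mathsf X$.

**Theorem 3.** *In this setting, with $c>0$ and $b^2\le2kc/\Sigma$, criterion (15) holds if and only if $w<w^*$, where*

$$w^*=\sup_{s>0}\frac{b\mathsf X(s)+\sqrt{b^2\mathsf X(s)^2+4\hat c\,\mathsf M(s)}}{2\hat c}.$$

*Moreover,*

$$\frac{\pi\Sigma}{2c}\Big(1-\frac{\pi\delta^2}{2}\Big)\le(w^*)^2<\infty.$$

*Proof.* Since $\mathsf M(s)>0$, the quadratic $\mathsf M(s)+b\mathsf X(s)w-\hat cw^2$ has exactly one positive root. For $w>0$ it is positive exactly below that root. Taking the union over $s$ proves the equivalence. The supremum is finite because $\mathsf M$ and $\mathsf X$ are bounded.

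For the lower bound, let $a_n$ be the orthonormal Hermite coefficients of the event indicator. Mehler's formula gives

$$\mathcal M=\sum_{n\ge1}\frac{1+\Lambda^n}{1-\Lambda^n}a_n^2\ge q+(k-1)a_1^2,\qquad a_1=\frac{x_E\mathcal E}{\sigma\sqrt\Sigma}.$$

Choose $\sigma$ so that $\mathcal E=\frac12$. Bounding the Gaussian density by its maximum gives $\sigma^2\Sigma\le2w^2/\pi$. Hence $a_1^2\ge\pi z^2/8$, where $z=|x_E|/w$. The conditional mean $x_E$ lies between 0 and the midpoint of $E$, so $z\le|\delta|$. With $c'=cw^2/\Sigma$, completing the square in $\sqrt k\,z$ yields

$$\mathcal M+bx_E\mathcal E^2\ge\frac14-\frac{\pi z^2}8+\frac{\pi kz^2}8-\frac{\sqrt{2kc'}\,z}4\ge\frac14-\frac{\pi\delta^2}8-\frac{c'}{4\pi}.$$

This exceeds $\hat cw^2=c'/(4\pi)$ when $c'<\frac\pi2(1-\pi\delta^2/2)$. ∎

In particular, a negative mixed term never prevents (15) for small windows. K24 had classified this case as unclear.

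### 5.3 Example: Hopf Normal Form

Take $F(z)=2\pi[(\mu+i)z-\mu|z|^2z]$ on $\mathbb C$, with $\mu>0$ and $F_1=0$. Let $S=[\frac12,\frac32]$ and $R=\{\operatorname{Re}z\le0\}$. Let $G$ be any constant matrix whose range is not contained in the real axis. Rank one is allowed.

Conditions (A1) and (A2) are clear. The solutions of the adjoint variational equation are the real combinations of $ie^{2\pi it}$ and $e^{4\pi\mu t}e^{2\pi it}$. No nonzero combination stays orthogonal to a fixed nonzero vector, which gives (A3). For (A4), take $V=1+|z|^2$. The basin is $\mathbb C\setminus\{0\}$, and an arbitrarily small control moves the origin into it.

For $G=I$ and a centered window of width $w$, we have $\Sigma_0=1/(8\pi\mu)$. Theorem 2 places the onset at $D\sim\pi\mu w^2/(4\log(1/w))$. On the declining branch it gives $\mathcal V_E\sim2\sqrt\mu\,w/\sigma$.

## 6 Extension: Threshold Events

For semi-infinite windows, K24 finds a monotone TVGR in the limit of strong contraction. Away from that limit, a threshold alone can produce a peak.

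Assume (A1)–(A4) with $J=1$. Let $E$ be the part of the chart where $v^Tx>-w$, normalized so that $v^T\Sigma_0v=1$. Put $\rho_k=v^T\Lambda^{|k|}\Sigma_0v$, so that $|\rho_k|\le\rho^{|k|}$. Let $\sigma\to0$ with $h=w/\sigma$ fixed. Theorem 1 and the formula for bivariate normal probabilities (Plackett, 1954) give

$$\mathcal V_E\to\mathsf H(h)=\frac1{2\pi}\sum_{k\in\mathbb Z}\int_0^{\rho_k}\frac{e^{-h^2/(1+t)}}{\sqrt{1-t^2}}\,dt.$$

With $g(t)=\sqrt{(1-t)/(1+t)}$, termwise differentiation gives

$$\frac{d\mathsf H}{d(h^2)}\Big|_{h=0}=\frac1\pi\Big[\sum_{k\ge1}\big(g(\rho_k)-1\big)-\frac12\Big].$$

Also $\mathsf H(\infty)=0$. If the bracket is positive, $\mathsf H$ therefore has an interior maximum above both of its end values.

This happens for $\rho_k=(-\frac12)^k$. The first two terms of the series sum to $\sqrt3+\sqrt{3/5}-2>\frac12$. Each later pair is nonnegative, because $g(-t)+g(t/2)\ge g(-t)+g(t)\ge2$ for $0<t<1$.

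For a concrete oscillator, append $\dot z'=(-\log2+i\pi)z'$ to the Hopf system and use isotropic noise in $\mathbb R^4$. Take $S=[\frac12,\frac32]\times\{|z'|\le1\}$, and place the threshold on $\operatorname{Re}z'$.

## 7 Discussion

Under (A1)–(A4), the unruliness of small windows is a property of the nonlinear oscillator. Its leading-order profile depends only on the window shapes and on the matrices $\Lambda_j$ and $\Gamma_j$. Because several piercings are allowed, the formula covers bursting and mixed-mode cycles that satisfy these assumptions. We have not checked the assumptions for the particular neuron model that motivated K24.

Theorems 1 and 2 are weak-noise results, and $\sigma_0$ is not explicit. They say nothing about the plateau of (1) as $D\to\infty$, which is why Theorem 3 is stated only for the linearized formula. Assumption (A4) excludes a second attractor, and (A3) excludes noise tangent to the section at a piercing. We do not know whether the relative error in (8) can be improved to $C\sigma$.

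---

# Supplementary Information

## S1 Derivation of the Variance Formulas

### S1.1 Proof of Lemma 1

By Dobrushin's contraction argument, $P$ has a unique invariant law $\pi$, and $\|P^n(x,\cdot)-\pi\|_{TV}\le2^{-\lfloor n/L\rfloor}$. Conditioning on the endpoint of the earlier lap gives (5). Hence $\mathcal C[a]=\lim n^{-1}\operatorname{var}\sum_{i\le n}a_i$, which proves the claims about the seminorm.

Suppose $\sup_x\mathbb E_x|a|<\infty$. Then $h(x)=\sum_{n\ge1}(\mathbb E_xa_n-\bar a)$ is bounded, and

$$\hat a_n=a_n-\bar a+h(X_n)-h(X_{n-1})$$

is a martingale difference (cf. Meyn and Tweedie, 1993, Chapter 17). Let $n(t)\ge1$ be the first lap that ends after time $t$. It is a stopping time, and $\mathbb P_x(\tau\ge\frac12)\ge\frac12$ gives $\mathbb En(t)=O(t)$. Optional stopping yields

$$\mathbb E\sum_{n\le n(t)}a_n=\bar a\,\mathbb En(t)+O(1). \tag{S1}$$

In particular,

$$\mathbb E(\tau_{n(t)}+\kappa_{n(t)})^4\le\mathbb E\sum_{n\le n(t)}(\tau_n+\kappa_n)^4=O(t).$$

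So $\sum_{n\le n(t)}\tau_n=t$ and $\sum_{n\le n(t)}r_n=N_t$, up to errors of size $O(t^{1/4})$ in $L^2$. Then (S1) gives $\mathbb En(t)\sim t/\bar\tau$ and $\mathbb EN_t/t\to\nu$.

Now take $a=r-\nu\tau$, so that $\bar a=0$. Up to an error $O(t^{1/4})$ in $L^2$, $N_t-\nu t$ equals $\sum_{n\le n(t)}\hat a_n$. This sum has mean zero and second moment $\mathbb E\sum_{n\le n(t)}\hat a_n^2$. Apply (S1) to $\hat a^2$, and use $\overline{\hat a^2}=\mathcal C[\hat a]=\mathcal C[a]$. This proves (6). ∎

### S1.2 Proof of Lemma 2

Let $\mathcal H$ be the direct sum over $j$ of the mean-zero subspaces of $L^2(\mathcal N(0,\Sigma_j))$. Define an operator on $\mathcal H$ by

$$(\mathcal Kf)_{j-1}(u)=\mathbb E[f_j(u_j)\mid u_{j-1}=u].$$

The maximal correlation of jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov, 1960). Hence $\|\mathcal K\|=\rho$, and in particular $|\operatorname{cov}(I_j,I_k)|\le\rho^{|k-j|}$.

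Let $f_j(u)=\mathbf 1_{E_j}(\sigma u)-e_j$ and $g=(I-\mathcal K)^{-1}f$. Then $\|f\|^2=q$, and

$$\mathcal M=\|f\|^2+2\sum_{n\ge1}\langle f,\mathcal K^nf\rangle=\langle g-\mathcal Kg,\,g+\mathcal Kg\rangle=\|g\|^2-\|\mathcal Kg\|^2.$$

The first bounds in (7) follow from $\|\mathcal Kg\|\le\rho\|g\|$ and

$$\|g\|-\|\mathcal Kg\|\le\|f\|\le\|g\|+\|\mathcal Kg\|.$$

For $k\ne j$, the covariance matrix of $(u_j,u_k)$ is uniformly positive definite, with off-diagonal block $O(\rho^{|k-j|})$. The joint density therefore differs from the product of its marginals by at most $C\rho^{|k-j|}$ everywhere. Integrate over $\sigma^{-1}E_j\times\sigma^{-1}E_k$ and sum. Since $\mathcal E-q=\sum_je_j^2$ and $e_j\le C\sigma^{-d}\operatorname{vol}E_j$, this gives the last bound. ∎

## S2 The Local Limit Theorem for One Passage

### S2.1 Two Approximation Lemmas

**Lemma S1.** *Let $\mu$ be Gaussian, with covariance in a fixed compact set of positive definite matrices. Suppose that a measurable map $\Psi$ is within $\varepsilon$ of the identity in $C^1$ on the ball $\mathcal B$ of radius $\ell$ about the mean. Then $\mu\circ\Psi^{-1}\approx\mu$.*

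*Proof.* On $\mathcal B$ the map is injective, with Jacobian $1+O(\varepsilon)$. By the contraction principle, its image contains the concentric ball of radius $\ell-1$. The Gaussian densities at $z$ and $\Psi(z)$ have ratio $1+O(\ell\varepsilon)$. Hence

$$\mu(\mathcal B\cap\Psi^{-1}A)=(1+O(\ell\varepsilon))\,\mu(A\cap\Psi\mathcal B).$$

The mass outside the smaller ball is negligible. ∎

Taking $\Psi$ affine shows that two such Gaussian laws are $\approx$ when their means and covariances differ by $O(\varepsilon)$.

**Lemma S2.** *Let $F,F_1,G$ be bounded with all their derivatives. Let $\bar y$ solve $\dot{\bar y}=F(\bar y)$ on a fixed finite interval, and let $h(t)$ be a fixed bounded matrix function. Consider*

$$dY=(F+\sigma^2F_1)(Y)\,dt+\sigma G(Y)(dW+h\,a\,dt),\qquad Y(0)=\bar y(0)+\sigma v,$$

$$d\xi=DF(\bar y)\,\xi\,dt+G(\bar y)(dW+h\,a\,dt),\qquad \xi(0)=v.$$

*There is a version of $Y$ that is smooth in $(v,a)$. Typically, for all $t$ at once, $(Y-\bar y)/\sigma-\xi$ has $C^1$ norm at most $\varepsilon$ on $\{|v|+|a|\le\ell^2\}$.*

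*Proof.* Regard $\omega=(\sigma,\sigma v,\sigma a)$ as a parameter and append it to the state, with a cutoff at large $|\omega|$. An equation whose coefficients have bounded derivatives of all orders has a solution that is smooth in the initial point. The suprema in time of its derivatives have moments of all orders, locally uniformly in that point (Kunita, 1990, §4.6). By Sobolev's inequality,

$$H=\sup_t\sup_{|\omega|\le1}\|D^2_\omega Y\|$$

has all moments finite. So $H\le\ell$ typically.

At $\omega=0$ we have $Y=\bar y$, and the linear Taylor term in $\omega$ is $\sigma\xi$. Thus $|Y-\bar y-\sigma\xi|\le H|\omega|^2$ and $\|D_{(v,a)}(Y-\sigma\xi)\|\le\sigma H|\omega|$. The claim follows from $|\omega|\le2\sigma\ell^2$. ∎

### S2.2 The Position Shortly Before the Section

We now prove Proposition 3. Shift time so that $t_{j-1}=0$, and let $t_*$ be the duration of the arc. Cut off the coefficients outside a neighborhood of $\gamma$. The initial point is $\gamma(0)+\sigma v$, where $v=u+O(\varepsilon)$ and $u$ is viewed as a tangent vector.

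By Lemma S2, typically $|y(t)-\gamma(t)|\le C\sigma\ell$ on $[0,2]$. The cutoff therefore affects only atypical paths. By (A2), a typical path visits $R$ and then stays away from $S$ until it nears $p_j$. By transversality, it crosses $S$ at time $t_*+O(\sigma\ell)$. It remains to find the law of the crossing point.

Fix $s<t_*$ close to $t_*$. We require that $\gamma$ has met the interior of $R$ before time $s$, and that $\gamma([s,t_*])$ lies in the coordinate neighborhood of Section S2.3. We also require that the matrix $\Xi$, defined as in (A3) on $[0,s]$, is positive definite. This holds by continuity.

We slice Wiener space along finitely many directions, as in the stratification method of Davydov et al. (1998). (For fixed-time expansions by Malliavin calculus, see Watanabe, 1987.) Put

$$h(t)=G(\gamma(t))^TM(s,t)^T\,\Xi^{-1/2},\qquad g=\int_0^sh^T\,dW\sim\mathcal N(0,I_{d+1}).$$

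Shifting $W$ by $\int h\,a\,dt$ turns $g$ into $g+a$. It turns $y$ into the process $Y=Y^a$ of Lemma S2, whose linearization is

$$\xi(s)=M(s,0)v+\Xi^{1/2}(g+a).$$

Let $\phi$ be the standard Gaussian density. For bounded measurable $f$, the Cameron–Martin formula gives

$$\mathbb E[f(y(s))\phi(g-a)]=\mathbb E\big[f(Y^a(s))\phi(g)e^{-a\cdot g-|a|^2/2}\big]=\mathbb E[f(Y^a(s))\phi(g+a)].$$

Integrating over $a$,

$$\mathbb Ef(y(s))=\mathbb E\int f(Y^a(s))\,\phi(g+a)\,da.$$

Fix a typical $W$, with $|g|\le\ell$. Under the measure $\phi(g+a)\,da$, the variable $\xi(s)$ has law $\mathcal N(M(s,0)v,\Xi)$. By Lemma S2, the map $\xi(s)\mapsto(Y^a(s)-\gamma(s))/\sigma$ satisfies the hypothesis of Lemma S1. Averaging over $W$ gives

$$\operatorname{Law}\big((y(s)-\gamma(s))/\sigma\big)\approx\mathcal N(M(s,0)u,\Xi). \tag{S2}$$

### S2.3 Coordinates with an Autonomous Normal Motion

The hitting time depends roughly on the initial point, so Lemma S1 does not apply directly to the hitting map. We remove the dependence on the coordinates along the section. Near $p_j$, solve

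$$F\cdot\nabla\theta=|G^T\nabla\theta|^2,\qquad \theta|_S=0,\qquad \nabla\theta|_S=\frac{F\cdot\mathbf n}{|G^T\mathbf n|^2}\,\mathbf n. \tag{S3}$$

The data are compatible, and they are well defined by (A3). The characteristic velocity $F-2GG^T\nabla\theta$ has normal component $-F\cdot\mathbf n\neq0$ on $S$. The method of characteristics therefore gives a smooth local solution. Moreover, $\chi=F\cdot\nabla\theta>0$ near $p_j$.

Complete $\theta$ to coordinates $(\theta,x)$, with $x$ extending chart $j$. After time $s$, run the process on the clock $\int\chi(y)\,dt$. This does not change the hitting point, and the generator becomes $\mathcal L_\sigma/\chi$. By (S3), $\chi^{-1/2}G^T\nabla\theta$ is a unit vector. Complete it locally to a smooth orthonormal frame and rotate the Wiener process accordingly. Until it leaves the neighborhood, the process has the law of a solution of

$$d\theta=(1+\sigma^2f_0)\,dt+\sigma\,dW^1,\qquad dx=(f+\sigma^2f_1)\,dt+\sigma G'\,dW. \tag{S4}$$

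The coefficients are smooth functions of $(\theta,x)$. Extend them to be bounded with all their derivatives. Typical paths reach $\theta=0$ before leaving the neighborhood, so the extension is harmless.

By Girsanov's theorem, we may absorb $\sigma\int f_0\,dt$ into $W^1$. On a fixed time interval, the log-likelihood ratio is typically $O(\sigma\ell)$ under both measures. The two path laws are therefore $\approx$. After changing $f_1$, we may thus assume that $f_0=0$.

Let $(\bar\theta,\bar x)$ be the noiseless solution from $\gamma(s)$. Then $\bar\theta(t)=t-t^\circ$ for some $t^\circ>0$, and $\bar x(t^\circ)=0$. Write the initial point of (S4) as $(\bar\theta,\bar x)(0)+\sigma v$, where now $v=(v_0,v')$. By (S2) and Lemma S1, we may take $v$ to be exactly Gaussian and independent of $W$. Its covariance is fixed and positive definite, and its mean is a fixed linear function of $u$.

We now have

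$$\theta(t)=t-t^\circ+\sigma\big(v_0+W^1(t)\big).$$

Hence **the hitting time $T$ of $\theta=0$ does not depend on $v'$.**

### S2.4 The Law of the Crossing Point

Let $\xi=(\xi_0,\xi')$ be the linearization of (S4), with fundamental matrix $\tilde M$ and noise coefficient $\tilde G(t)$. Then $\xi_0=v_0+W^1$. So $T-t^\circ=-\sigma\xi_0(T)$, which is typically $O(\sigma\ell)$. Put

$$\Pi\xi=\xi'-\dot{\bar x}(t^\circ)\,\xi_0,\qquad Q_t=\int_0^t\Pi\tilde M(t^\circ,t')\,\tilde G(t')\,dW(t').$$

The martingale $Q$ has independent Gaussian increments and a deterministic covariance $\Omega_t$ that is Lipschitz in $t$.

Typically $\bar x(T)/\sigma=-\dot{\bar x}(t^\circ)\xi_0(T)+O(\varepsilon)$ and $\tilde M(T,t^\circ)=I+O(\varepsilon)$. Lemma S2 and variation of constants then give

$$x(T)/\sigma=\Pi\tilde M(t^\circ,0)v+Q_T+O(\varepsilon). \tag{S5}$$

Because $T$ does not depend on $v'$, the error is $O(\varepsilon)$ in $C^1$ as a function of $v'$, for $|v|\le\ell^2$.

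The matrix $\tilde M$ preserves the hyperplane $\xi_0=0$, on which $\Pi$ is the identity. So the main term of (S5) is an invertible affine function of $v'$. Given $v_0$, the variable $\Pi\tilde M(t^\circ,0)v$ therefore has a law $\mathcal N(\mu(v_0),\Sigma')$ with a fixed $\Sigma'>0$.

Choose a fixed $t^+>t^\circ$ with $\Omega_{t^+}-\Omega_{t^\circ}\le\Sigma'/2$. For $t\le t^+$, define the random measure

$$\mathcal G_t=\mathcal N\big(\mu(v_0)+Q_t,\ \Sigma'+\Omega_{t^\circ}-\Omega_t\big).$$

For typical $(v_0,W)$, Lemma S1 and $\Omega_T-\Omega_{t^\circ}=O(\varepsilon)$ give

$$\operatorname{Law}\big(x(T)/\sigma\mid v_0,W\big)\approx\mathcal N(\mu(v_0)+Q_T,\Sigma')\approx\mathcal G_{T\wedge t^+}.$$

By Gaussian convolution, $\mathcal G_t(A)$ is a bounded martingale for every Borel set $A$. Optional stopping gives $\mathbb E[\mathcal G_{T\wedge t^+}(A)\mid v_0]=\mathcal G_0(A)$. Averaging over $v_0$, we obtain

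$$\operatorname{Law}(x(T)/\sigma)\approx\operatorname{Law}(\Pi\xi(t^\circ))=\mathcal N(\Lambda'u,\Gamma'),$$

where $\Lambda'$ and $\Gamma'$ depend on neither $u$ nor $\sigma$.

To identify these matrices, fix $u$ and let $\sigma\to0$ in the original coordinates and time. At the crossing time $T$, Lemma S2 typically gives

$$y(T)-p_j=F(p_j)(T-t_*)+\sigma\xi(T)+O(\sigma\varepsilon).$$

Applying $\Pi_j$ shows that $x/\sigma\to\Pi_j\xi(t_*)$ in probability, as in Almada Monter and Bakhtin (2011). This limit has law $\mathcal N(\Lambda_ju,\Gamma_j)$. Hence $\Lambda'=\Lambda_j$ and $\Gamma'=\Gamma_j$, which proves Proposition 3. ∎

## S3 Moments of a Lap

In this section $\tau$ is the time until the next crossing in $B$, from an arbitrary initial point. The Markov state includes whether $R$ has been visited since the last crossing. All bounds below hold for both values of this variable.

### S3.1 Near the Cycle

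By (A1), there are $\delta_0\le1$ and $t_a\ge3$ such that $\varphi_{t_a}$ at least halves the distance to $\gamma$ on $U=\{\operatorname{dist}(\cdot,\gamma)\le\delta_0\}$. For $y\in U$ and $\sigma\le z\le1$, Gronwall's lemma and the exponential martingale inequality give

$$\mathbb P_y\Big(\sup_{t\le t_a}|y(t)-\varphi_t(y)|>z\Big)\le Ce^{-z^2/(C\sigma^2)}.$$

Taking $z=\delta_0/2$ shows that the sequence $y(kt_a)$ leaves $U$ with probability at most $Ce^{-1/(C\sigma^2)}$ per step.

Taking $z=\sigma\sqrt\ell$ shows that, after $\lceil\log_2(1/\sigma)\rceil$ steps, the path is typically within $3\sigma\sqrt\ell$ of $\gamma$. It then typically follows the cycle for three time units, to within $C\sigma\sqrt\ell$. During this time it visits $R$ on the last arc and next crosses $S$ within $C\sigma\sqrt\ell$ of $p_0$, hence in $B$.

So each block of length $O(\log(1/\sigma))$ that starts in $U$ contains a crossing in $B$ with probability at least $\frac12$. For some $c_1>0$ and all small $\sigma$, it follows that

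$$\sup_{y\in U}\mathbb P_y(\tau>\sigma^{-3})\le2^{-\sigma^{-3}/(C\log(1/\sigma))}+C\sigma^{-3}e^{-1/(C\sigma^2)}\le e^{-c_1/\sigma^2}. \tag{S6}$$

### S3.2 Far from the Cycle

By (A4), there is no explosion, and $\mathbb E_yV(y(t))\le e^{-t/C}V(y)+C_0$ for some $C_0\ge1$. Let $\mathcal D=\{V\le4C_0\}$, which is compact, and put $p=e^{-c_1/(16\sigma^2)}$.

Each point of $\mathcal D$ can be steered into the interior of $U$ by a control with $\|h\|_{L^2}^2\le c_1/32$. The same control works on a neighborhood of the point, so finitely many controls suffice. Let $t_b$ bound their durations.

We use the change of measure of Freidlin and Wentzell (1998). Let $\mathbb Q$ give $W$ the drift $h/\sigma$. Under $\mathbb Q$, the solution converges in probability to the controlled path, locally uniformly in the initial point. So the event $A$ of reaching $U$ by time $t_b$ has $\mathbb Q(A)\ge\frac12$ for small $\sigma$. The Cauchy–Schwarz inequality gives

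$$\mathbb P_y(A)\ge\mathbb Q(A)^2\,e^{-\|h\|^2_{L^2}/\sigma^2}.$$

Together with (S6), this shows that $\mathbb P_y(\tau\le t_c)\ge p$ on $\mathcal D$, where $t_c=t_b+\sigma^{-3}$.

Following the weighting idea of Hairer and Mattingly (2011), let $\tilde V=1+pV/(2C_0)$. For small $\sigma$,

$$\mathbb E_y[\tilde V(y(t_c));\ \tau>t_c]\le1-p\,\mathbf 1_{\mathcal D}(y)+\frac{\tilde V(y)-1}2+\frac p2.$$

On $\mathcal D$, the right side is at most $(1-p/2)\tilde V$. Outside $\mathcal D$ we have $\tilde V-1\ge2p$, so it is at most $\tilde V-(\tilde V-1)/4\le(1-p/6)\tilde V$. Iterating gives $\mathbb P_y(\tau>kt_c)\le(1-p/6)^k\tilde V(y)$, and hence

$$\mathbb E_y\tau^8\le CV(y)(t_c/p)^8\quad\text{for every }y. \tag{S7}$$

For $y\in U$, combine (S6), (S7) and the Cauchy–Schwarz inequality:

$$\mathbb E_y\tau^4\le\sigma^{-12}+C\sigma^{-12}e^{c_1/(4\sigma^2)}e^{-c_1/(2\sigma^2)}\le C\sigma^{-12}.$$

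### S3.3 The Number of Crossings

The compact set $S$ is at positive distance from $R$. From any point of $S$, the time to reach $R$ therefore exceeds a fixed positive constant with probability at least $\frac12$. So there is $c_2>0$, independent of $\sigma$, with

$$\mathbb E\big[e^{-(T_{k+1}-T_k)}\mid\mathcal F_{T_k}\big]\le e^{-2c_2}.$$

Markov's inequality gives $\mathbb P(T_k\le c_2k)\le e^{-c_2k}$. Consequently

$$\mathbb P_y(\kappa>k)\le\mathbb P_y(\tau>c_2k)+e^{-c_2k},$$

and $\mathbb E_y\kappa^4\le C(1+\mathbb E_y\tau^4)$. With Section S3.2, this proves Proposition 4. ∎
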